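# The exact price of dropping the constraint in the D-gap reformulation of stochastic vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong, Tang and Qiu reformulated a stochastic vector variational inequality on a closed convex set $K\subseteq\mathbb R^n$ as the minimization of an expected D-gap function, with parameters $0<\alpha<\beta$, without the constraint $x\in K$. We show that all solutions of this model can lie outside $K$, and we determine the cost of restoring feasibility. Let the mappings be $L$-Lipschitz in mean square and $\mu$-strongly monotone in mean, with $\alpha\le\mu\le\beta$. For $n\ge2$ and every $K$ other than a point or $\mathbb R^n$, the worst-case ratio of the constrained to the unconstrained optimal value is exactly $1+(L^2-\mu^2)/(\alpha\beta)$. We also bound the distance of solutions to $K$. For compact $K$ with interior points and almost surely $L$-Lipschitz mappings, we construct a continuously differentiable unconstrained model whose stationary points are all feasible. If $K$ is compact, has empty interior and is not a point, no differentiable merit function of the point and the mapping value can guarantee feasible solutions.

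**Keywords:** Stochastic vector variational inequality; D-gap function; Expected residual minimization; Feasibility; Worst-case bound

## 1 Introduction

Vector variational inequalities, which go back to Giannessi [9], describe equilibria with several criteria. Their stochastic version allows the criteria to depend on random data.

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, let $\xi$ be a random vector, and let $F_j(\cdot,\xi):\mathbb R^n\to\mathbb R^n$ for $j=1,\dots,m$. The stochastic vector variational inequality (SVVI) asks for $x\in K$ such that, almost surely (a.s.),

$$\big((y-x)^\top F_1(x,\xi),\dots,(y-x)^\top F_m(x,\xi)\big)\notin-\operatorname{int}\mathbb R^m_+,\quad\forall y\in K.\tag{1}$$

Let $\Lambda$ be the unit simplex of $\mathbb R^m$ and put $F_\lambda=\sum_j\lambda_jF_j$. The scalarized problem, whose solutions solve (1), is to find $(x,\lambda)\in K\times\Lambda$ such that a.s.

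$$(y-x)^\top F_\lambda(x,\xi)\ge0,\quad\forall y\in K.\tag{2}$$

For $m=1$ this is a stochastic variational inequality. If in addition $K=\mathbb R^n_+$, it is a stochastic complementarity problem.

Such problems usually have no solution. Chen–Fukushima [3] therefore proposed expected residual minimization (ERM). Luo–Lin [12] applied it to variational inequalities by minimizing over $K$ the expectation of the regularized gap function of Fukushima [8], and Zhao et al. [15] extended this to (2). Chen–Wets–Zhang [4] developed another ERM formulation. The D-gap function of Peng [13] and Yamashita–Taji–Fukushima [14] was used in ERM by Agdeppa–Yamashita–Fukushima [1], who studied convexity. Since this function is nonnegative on all of $\mathbb R^n$, Liu–Li [11] used it for an unconstrained model of stochastic complementarity problems. Dong–Tang–Qiu [6] then introduced the unconstrained ERM (UERM) model of (2). They studied its differentiability, its level sets and its sample average approximation (SAA).

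For a solvable deterministic problem, dropping the constraint costs nothing, because the minimizers are the zeros of the D-gap function. The known error bounds [7, 10, 14] measure the distance to these zeros. In ERM the optimal value is typically positive, and this reasoning no longer applies. To our knowledge, the resulting loss of feasibility has not been quantified, even for $m=1$. We determine its worst-case cost when the monotonicity modulus lies in $[\alpha,\beta]$, and we characterize the compact sets on which a different differentiable merit function can prevent it.

Section 2 fixes notation and assumptions. Section 3 proves the matching upper and lower bounds on the ratio of optimal values. Section 4 bounds the distance from $K$ of global solutions and stationary points. Section 5 gives the new reformulation and shows how far it can be improved.

## 2 Preliminaries

Fix $0<\alpha<\beta$. For $x,v\in\mathbb R^n$ and $\gamma>0$, let

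$$f_\gamma(x,v)=\max_{y\in K}\Big\{v^\top(x-y)-\frac\gamma2\|x-y\|^2\Big\},\qquad\varphi=f_\alpha-f_\beta .$$

The maximum is attained at $H_\gamma(x,v)=\mathrm{Proj}_K(x-v/\gamma)$. The UERM problem of [6] is

$$\min_{x\in\mathbb R^n,\ \lambda\in\Lambda}\ \theta(x,\lambda):=\mathbb E\big[\varphi(x,F_\lambda(x,\xi))\big].\tag{3}$$

We write

$$\theta^*=\inf_{\mathbb R^n\times\Lambda}\theta,\qquad\theta_K^*=\inf_{K\times\Lambda}\theta,\qquad d_K(x)=\operatorname{dist}(x,K).$$

A pair $(x,\lambda)$ is *feasible* if $x\in K$. It is *stationary* if the gradient of the objective with respect to $x$ vanishes. This covers all local minimizers and the stationary points of [6].

The following assumptions concern every $j$ and all $x,y\in\mathbb R^n$. The constants satisfy $|\mu|\le L$.

- **(A1)** $F_j(x,\cdot)$ is square integrable, and $F_j(\cdot,\xi)$ is a.s. continuously differentiable and Lipschitz, with a square integrable Lipschitz constant.
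- **(A2)** $\mathbb E\|F_j(x,\xi)-F_j(y,\xi)\|^2\le L^2\|x-y\|^2$.
- **(A3)** $(x-y)^\top\mathbb E[F_j(x,\xi)-F_j(y,\xi)]\ge\mu\|x-y\|^2$.

We put $\sigma=\sqrt{L^2-\mu^2}$.

*Remark 1* These assumptions pass to every $F_\lambda$. For $\mu=-L$, (A3) follows from (A2), so nonmonotone problems are included.

Throughout, we use the abbreviations

$$a=H_\alpha(x,v)-x,\quad b=H_\beta(x,v)-x,\quad u=\beta b-\alpha a,\quad w=a-b.$$

Two standard facts are needed.

**Lemma 1** ([14]; [7, Chap. 10]) *The function $\varphi$ is continuously differentiable, with $\nabla_x\varphi=-u$ and $\nabla_v\varphi=-w$, and*

$$\frac{\beta-\alpha}2\|b\|^2\le\varphi(x,v)\le\frac{\beta-\alpha}2\|a\|^2.$$

Define the normalized residual $G=\sqrt{2\varphi/(\beta-\alpha)}$, written $G_K$ when the set varies. Lemma 1 gives

$$d_K(x)\le\|b\|\le G(x,v)\le\|a\|,\qquad G(x,0)=d_K(x).\tag{4}$$

Moreover, $G(x,v)=0$ exactly when $x\in K$ and $v^\top(y-x)\ge0$ for all $y\in K$.

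**Lemma 2** ([7, Theorem 2.3.3]; see also [6, Eq. (43)]) *Let $F:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz and strongly monotone with modulus $\mu>0$. Its variational inequality on $K$ has a unique solution $x^*$, and*

$$\|x-x^*\|\le\frac{L+\beta}\mu\|x-H_\beta(x,F(x))\|,\quad\forall x\in\mathbb R^n.$$

## 3 Properties of the optimal values

We first estimate how much $\theta$ can increase when $x$ is projected onto $K$. Two lemmas prepare this estimate.

**Lemma 3** *For all $x,v$,*

$$\|u\|^2+\alpha\beta\|w\|^2\le(\beta-\alpha)^2G(x,v)^2.\tag{5}$$

*Consequently,*

$$|G(x,v)-G(x',v')|\le\Big(\|x-x'\|^2+\frac{\|v-v'\|^2}{\alpha\beta}\Big)^{1/2}.\tag{6}$$

*Proof* The optimality conditions of the two projections give $(v+\alpha a)^\top w\le0$ and $(v+\beta b)^\top w\ge0$. Hence $u^\top w\ge0$, as in [14]. The first condition also gives

$$\varphi=-v^\top w-\frac\alpha2\|a\|^2+\frac\beta2\|b\|^2\ge\alpha a^\top w-\frac\alpha2\|a\|^2+\frac\beta2\|b\|^2=\frac\alpha2\|w\|^2+\frac{\beta-\alpha}2\|b\|^2.$$

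Since $(\beta-\alpha)b=u+\alpha w$, we obtain

$$2(\beta-\alpha)\varphi\ge\alpha(\beta-\alpha)\|w\|^2+\|u\|^2+\alpha^2\|w\|^2,$$

which is (5). By Lemma 1 and (5), the function $G_\eta=(G^2+\eta)^{1/2}$, $\eta>0$, satisfies $\|\nabla_xG_\eta\|^2+\alpha\beta\|\nabla_vG_\eta\|^2\le1$. Integrating along a segment and letting $\eta\downarrow0$ yields (6). □

**Lemma 4** *Let $y=\mathrm{Proj}_K(x)$ and $p\in[\alpha,\beta]$. Then, for every $v$,*

$$G\big(y,v+p(y-x)\big)^2\le G(x,v)^2-d_K(x)^2.$$

*Proof* Put $d=d_K(x)$, $x_t=x+t(y-x)$ and $v_t=v+tp(y-x)$ for $t\in[0,1]$. Every $k\in K$ satisfies

$$(k-x_t)^\top(y-x)=(k-y)^\top(y-x)+(1-t)d^2\ge(1-t)d^2.$$

With $a,b$ evaluated at $(x_t,v_t)$, Lemma 1 therefore gives

$$\frac{\mathrm d}{\mathrm dt}\varphi(x_t,v_t)=-\big((\beta-p)b+(p-\alpha)a\big)^\top(y-x)\le-(\beta-\alpha)(1-t)d^2.$$

Integration over $[0,1]$ proves the claim. □

**Theorem 1** *Under (A1)–(A3), for all $(x,\lambda)\in\mathbb R^n\times\Lambda$,*

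$$\theta(\mathrm{Proj}_K(x),\lambda)\le\Big(1+\frac{L^2-\mu^2+\operatorname{dist}(\mu,[\alpha,\beta])^2}{\alpha\beta}\Big)\theta(x,\lambda).\tag{7}$$

*Proof* Let $p$ be the point of $[\alpha,\beta]$ nearest to $\mu$, and write the factor in (7) as $1+\kappa^2$ with $\kappa\ge0$. Put $y=\mathrm{Proj}_K(x)$, $d=d_K(x)$ and

$$\zeta=F_\lambda(y,\xi)-F_\lambda(x,\xi)-p(y-x).$$

By (A2) and (A3),

$$\mathbb E\|\zeta\|^2\le(L^2-2p\mu+p^2)d^2=\alpha\beta\kappa^2d^2.$$

Let $X=G(x,F_\lambda(x,\xi))$ and $Y=G(y,F_\lambda(y,\xi))$. Lemmas 3 and 4 give

$$Y\le\sqrt{X^2-d^2}+\|\zeta\|/\sqrt{\alpha\beta}.$$

Therefore

$$\sqrt{\mathbb EY^2}\le\sqrt{\mathbb EX^2-d^2}+\kappa d\le\sqrt{1+\kappa^2}\,\sqrt{\mathbb EX^2},$$

by Minkowski's inequality and then the Cauchy–Schwarz inequality in $\mathbb R^2$. □

We turn to the lower bound. The next lemma keeps the minimizers of our examples in a bounded region.

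**Lemma 5** *Let $F$ be as in Lemma 2, and suppose that $G(0,v_0)=0$. Then*

$$\|x\|\le\frac{L+\beta}\mu\Big(G(x,F(x))+\frac{\|F(0)-v_0\|}{\sqrt{\alpha\beta}}\Big),\quad\forall x\in\mathbb R^n.$$

*Proof* Apply Lemma 2 and (4) at $x$ and at $0$, and bound $G(0,F(0))$ by (6). □

For $n\ge2$ and $0<\mu<L$, let $\xi=\pm1$ with equal probabilities, and define

$$Qx=x_1e_2-x_2e_1,\qquad A_\xi=\mu I+\xi\sigma Q.\tag{8}$$

Since $Q$ is skew-symmetric with norm one, $A_\xi$ is $\mu$-strongly monotone and has norm $L$.

**Theorem 2** *Let $n\ge2$, $m\ge1$ and $0<\mu<L$, and let $K$ be neither a point nor $\mathbb R^n$. There are problems on $K$, indexed by $\varepsilon>0$, with two equally likely scenarios and affine, $\mu$-strongly monotone, $L$-Lipschitz mappings, such that $\theta^*>0$ for small $\varepsilon$ and*

$$\liminf_{\varepsilon\downarrow0}\frac{\theta_K^*}{\theta^*}\ge1+\frac{L^2-\mu^2}{\alpha\beta}.$$

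*For small $\varepsilon$, problem (3) has global solutions, and none of them is feasible.*

*Proof* We choose coordinates, solve a limiting problem, and then pass to the limit.

*Part 1.* If $K$ has an interior point, take a boundary point nearest to it. A ball contained in $K$ touches this boundary point, so the tangent cone $T$ there is a half-space. If $K$ has empty interior, take a relative interior point. The tangent cone $T$ there is a nonzero proper subspace.

In both cases, move the chosen point to $0$ and choose orthonormal coordinates with $T=T_1\times\dots\times T_n$, where

$$T_1\in\{\mathbb R_+,\{0\}\},\qquad T_2=\mathbb R,\qquad T_i\in\{\mathbb R,\{0\}\}\quad(i\ge3).$$

For every $j$, set

$$F_j(x,\xi)=A_\xi(x+\varepsilon e_1).\tag{9}$$

By scaling, $\theta(\varepsilon z,\lambda)=\frac{\beta-\alpha}2\varepsilon^2\Theta_\varepsilon(z)$, where

$$\Theta_\varepsilon(z)=\mathbb E\,G_{K/\varepsilon}\big(z,A_\xi(z+e_1)\big)^2.$$

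Define $\Theta_0$ in the same way, with $T$ in place of $K/\varepsilon$.

*Part 2.* The function $G_T(z,v)^2$ is a sum of nonnegative terms, one for each coordinate. The second term is $v_2^2/(\alpha\beta)$. Hence

$$\Theta_0(z)\ge\frac{\mu^2z_2^2+\sigma^2(1+z_1)^2}{\alpha\beta}\ge\frac{\sigma^2}{\alpha\beta}\quad\text{if }z_1\ge0.\tag{10}$$

Put $\tau=\sigma^2/(\alpha\beta+\sigma^2)$. At $z=-\tau e_1$ the mapping has the value $(1-\tau)(\mu e_1+\xi\sigma e_2)$. Both projections then have first coordinate $0$, so the first term is $\tau^2$. The terms with $i\ge3$ vanish. Thus

$$\Theta_0(-\tau e_1)=\tau^2+\frac{\sigma^2(1-\tau)^2}{\alpha\beta}=\tau.\tag{11}$$

*Part 3.* As $\varepsilon\downarrow0$, the sets $K/\varepsilon$ increase and their union is dense in $T$. Their projections therefore converge pointwise to $\mathrm{Proj}_T$, and locally uniformly by nonexpansiveness. Hence $\Theta_\varepsilon\to\Theta_0$ locally uniformly.

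Lemma 5, applied on $K/\varepsilon$ with $v_0=0$, shows that $\Theta_\varepsilon(z)\to\infty$ as $\|z\|\to\infty$, uniformly in $\varepsilon$. In particular, minimizers exist. Since $K/\varepsilon\subseteq\{z_1\ge0\}$, (10) and (11) give

$$\liminf_{\varepsilon\downarrow0}\min_{K/\varepsilon}\Theta_\varepsilon\ge\frac{\sigma^2}{\alpha\beta},\qquad\limsup_{\varepsilon\downarrow0}\min_{\mathbb R^n}\Theta_\varepsilon\le\frac{\sigma^2}{\alpha\beta+\sigma^2}.$$

The first inequality and Theorem 1 imply $\theta^*>0$ for small $\varepsilon$. Dividing the two bounds proves the theorem. □

Let $P(K)$ be the supremum of $\theta_K^*/\theta^*$ over all problems on $K$ that satisfy (A1)–(A3) and have $\theta^*>0$. Theorems 1 and 2 determine it.

**Corollary 1** *Let $n\ge2$, and let $K$ be neither a point nor $\mathbb R^n$. If $\alpha\le\mu\le\beta$, then*

$$P(K)=1+\frac{L^2-\mu^2}{\alpha\beta}.$$

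*If $0<\mu<\alpha$, then $P(K)$ is at least this number and exceeds it by less than $\alpha/\beta$.*

*Remark 2* Three consequences are worth recording.

(i) For $\alpha\le\mu\le\beta$, the price is independent of the shape of $K$ and of $m$. No way of producing a feasible point has a better worst-case ratio than projecting a solution of (3).

(ii) If $K=\{x_1\ge0\}$, no limit is needed. The single problem (9) with $\varepsilon=1$ has only infeasible solutions for every choice of $0<\alpha<\beta$.

(iii) In the examples, the SAA objective $\theta_N$ from $N$ independent samples satisfies $|\theta_N-\theta|\le\eta_N\theta$ with $\eta_N\to0$ a.s. So for small $\varepsilon$, almost surely all SAA solutions are infeasible once $N$ is large.

## 4 Distance to the feasible set

### 4.1 Global optimal solutions

The examples above violate the constraint on the scale $\varepsilon$. The violation can also be nearly as large as the radius of $K$.

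**Theorem 3** *Assume (A1), and let $K$ lie in a closed ball of radius $R$. Every global solution of (3) satisfies $d_K(x)\le R$. For no choice of $\alpha<\beta$ can $R$ be replaced by $\rho R$ with $\rho<1$, even for a disc and affine strongly monotone mappings with two scenarios.*

*Proof* At the center of the ball, (4) gives $G\le R$ for every $v$. At any $x$ it gives $G\ge d_K(x)$. This proves the bound.

For sharpness, let $K$ be the unit disc in $\mathbb R^2$, let $0<\rho<\rho'<1$, and put $\bar x=(1+\rho')e_1$. Take $F_j(x,\xi)=A_\xi(x-\bar x)$, with $\mu>0$ fixed and $\sigma\to\infty$. At $\bar x$ we have $G=\rho'$. Minimizers exist by (4), and they lie in $\{\|x\|\le2\}$.

On the compact set $\{\|x\|\le2,\ \|x-\bar x\|\ge\rho'-\rho\}$, the projection $H_\beta$ converges uniformly to $-\xi Q(x-\bar x)/\|x-\bar x\|$. On this set, uniformly,

$$\mathbb EG^2\ge\mathbb E\|x-H_\beta\|^2\longrightarrow\|x\|^2+1\ge1>\rho'^2.$$

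For large $\sigma$, every minimizer is therefore within $\rho'-\rho$ of $\bar x$, and its distance from $K$ exceeds $\rho$. □

*Remark 3* The mappings in [6] are assumed bounded on $\mathbb R^n$. If $K$ lies in the ball $B(0,R)$, our examples can be made to satisfy this. Replace $F_j(x,\xi)$ by $F_j(\chi(x),\xi)$, where $\chi$ is bounded, smooth, nonexpansive and equal to the identity on $B(0,3R)$. Strong monotonicity on $B(0,3R)$ is kept. By the first part of the last proof, $\theta^*$, $\theta_K^*$ and the global solutions do not change.

### 4.2 Stationary points

By (4), $d_K(x)^2\le2\theta(x,\lambda)/(\beta-\alpha)$ everywhere. At stationary points we obtain the best constant when $\alpha<\mu$ and $\beta$ is large enough.

**Theorem 4** *Assume (A1)–(A3), with $\alpha<\mu\le\beta$ and $\beta(\mu-\alpha)\ge\sigma^2>0$. Every stationary point of (3) satisfies*

$$d_K(x)^2\le\frac{\sigma^2}{\alpha\beta+\sigma^2}\cdot\frac{2\theta(x,\lambda)}{\beta-\alpha}.\tag{12}$$

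*For $n\ge2$, equality holds at an infeasible global solution of a problem on a half-space.*

*Proof* Assume $d=d_K(x)>0$. Put $\Delta=\beta-\alpha$ and $e=(\mathrm{Proj}_K(x)-x)/d$. Let $J$ be the Jacobian of $F_\lambda(\cdot,\xi)$ at $x$, and evaluate $a,b,u,w,G$ at $(x,F_\lambda(x,\xi))$.

By (A1), (5) and (6), we may differentiate under the expectation. Stationarity thus means $\mathbb E[u+J^\top w]=0$. Also, (A2) and (A3) give $\mathbb E\|Je-\mu e\|^2\le\sigma^2$.

Let $\omega=\max\{e^\top w,0\}$. We have $e^\top a\ge d$, $e^\top b\ge d$ and

$$u+\mu w=\Delta b+(\mu-\alpha)w=\Delta a-(\beta-\mu)w.$$

Using the first expression when $e^\top w\ge0$ and the second otherwise, we find $e^\top(u+\mu w)\ge\Delta d+(\mu-\alpha)\omega$. Hence

$$\Delta d+(\mu-\alpha)\mathbb E\omega\le-\mathbb E[(Je-\mu e)^\top w]\le\sigma\big(\mathbb E\|w\|^2\big)^{1/2}.\tag{13}$$

Next, $u=\Delta b-\alpha w$ gives $e^\top u\ge\Delta d-\alpha\omega$, so

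$$\|u\|^2\ge2\Delta d\,e^\top u-\Delta^2d^2\ge\Delta^2d^2-2\alpha\Delta d\,\omega.$$

By (5), $\alpha\beta\|w\|^2\le\Delta^2(G^2-d^2)+2\alpha\Delta d\,\omega$. Squaring (13) now yields

$$\Delta^2d^2+2\Delta d(\mu-\alpha)\mathbb E\omega\le\frac{\sigma^2\Delta^2}{\alpha\beta}(\mathbb EG^2-d^2)+\frac{2\Delta d\,\sigma^2}\beta\mathbb E\omega.$$

Since $\beta(\mu-\alpha)\ge\sigma^2$, the terms containing $\mathbb E\omega$ can be dropped. This proves (12).

For equality, take $K=\{x_1\ge0\}$ and (9) with $\varepsilon=1$. Theorem 1 and (10) give $\Theta_0\ge\tau$ everywhere. By (11), $-\tau e_1$ is a global minimizer, and both sides of (12) equal $\tau^2$ there. □

## 5 A reformulation with feasible stationary points

We now ask whether another function can replace $\varphi$. A *merit function* is a continuous $\Phi:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ with the same zeros as $\varphi$. Its unconstrained model is

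$$\min_{x\in\mathbb R^n,\ \lambda\in\Lambda}\ \theta_\Phi(x,\lambda):=\mathbb E\big[\Phi(x,F_\lambda(x,\xi))\big].\tag{14}$$

The construction below penalizes the distance to a copy of $K$ that shrinks as the residual grows. It is related in spirit to the differentiable exact penalties known for deterministic problems [2, 5], but it uses no multiplier estimates.

**Theorem 5** *Let $K$ be compact with nonempty interior, let $L>0$, and put $\ell=\sqrt{1+L^2/(\alpha\beta)}$.*

*(i) For every $C>(1+\ell)^2$ there is a continuously differentiable merit function $\Phi$, evaluated with three projections onto $K$, such that $\varphi\le\Phi\le C\varphi$ and the following holds. Whenever (A1) holds and all $F_j(\cdot,\xi)$ are a.s. $L$-Lipschitz, problem (14) has a solution and all its stationary points are feasible.*

*(ii) Let $n\ge2$ and $C<\ell^2$. No merit function with $\varphi\le\Phi\le C\varphi$, differentiable or not, gives a feasible global solution for all these problems.*

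*Proof* (i) After a translation, $B(0,r)\subseteq K\subseteq B(0,R)$ with $r>0$. Put $\rho=r/R$ and fix $M$ with $\ell<M<\sqrt C-1$. The parameter $c\in(0,1/4]$ will be chosen small. Constants in $O(\cdot)$ depend only on $M$, $\ell$ and $\rho$.

*Part 1: construction.* Define $h$ on $[0,\infty)$ by $h(0)=1$ and

$$h'(t)=\begin{cases}0,&0\le t\le c\rho/4,\\ M/\rho,&c\rho/2\le t\le\sqrt c,\\ M,&t\ge2\sqrt c,\end{cases}$$

with linear interpolation on the two remaining intervals. Uniformly in $t\ge0$,

$$1\le h(t)=1+Mt+O(\sqrt c),\qquad h(t)-th'(t)=1+O(\sqrt c).\tag{15}$$

With $G=G(x,v)$, set

$$s=\frac1{1+cG/R},\qquad D=\operatorname{dist}(x,sK),\qquad\Psi=G\,h(D/G),\qquad\Phi=\frac{\beta-\alpha}2\Psi^2,$$

where $\Psi=0$ if $G=0$. Since $D=s\,d_K(x/s)$, one projection is needed besides $H_\alpha$ and $H_\beta$.

Write $d=d_K(x)$. By (4),

$$D\le d+(1-s)R\le d+cG\le(1+c)G.\tag{16}$$

Thus $G\le\Psi\le(1+M+O(\sqrt c))G$, and $\varphi\le\Phi\le C\varphi$ for small $c$.

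The function $\operatorname{dist}(x,sK)$ is $1$-Lipschitz in $x$, $R$-Lipschitz in $s$, and continuously differentiable where it is positive. As $h$ is constant near $0$, $\Psi$ is continuously differentiable on $\{G>0\}$. Its gradient there is bounded, by (6) and (15). Near a zero of $G$ we have $\Phi\le C\varphi$, so $\Phi$ is differentiable at that point with zero gradient. Finally, $\|\nabla\Phi\|$ is bounded by a constant multiple of $G$, so $\nabla\Phi$ is continuous everywhere.

*Part 2: a descent direction common to all scenarios.* Let $x\notin\operatorname{int}K$. Choose a unit vector $\nu$, depending only on $x$, with

$$\nu^\top x=\max_{y\in K}\nu^\top y+d.$$

Fix $v$ with $G(x,v)>0$ and any $q$ with $\|q\|\le L$. A dot denotes the derivative at $(x,v)$ in the direction $(-\nu,q)$. By (6), $|\dot G|\le\ell$, and hence $|\dot s|\le c\ell/R$.

Let $k=\mathrm{Proj}_{sK}(x)$. Since $B(0,r)\subseteq K$,

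$$D\ge\nu^\top(x-k)\ge d+(1-s)r.\tag{17}$$

If $G\le4R$, then $1-s\ge cG/(2R)$. If $G>4R$, then $d\ge G/2$, because $G\le\|a\|\le d+2R$. In both cases $t:=D/G\ge c\rho/2$.

By (16) and (17), $\nu^\top(x-k)/D\ge\max\{\rho,1-c/t\}$. Therefore

$$\dot D\le-\max\{\rho,1-c/t\}+c\ell.$$

For $t\le\sqrt c$ we have $h'(t)=M/\rho$. For $t\ge\sqrt c$ we have $h'(t)\ge M$ and $1-c/t\ge1-\sqrt c$. In both cases $h'(t)\dot D\le-M+O(\sqrt c)$. By (15), for small $c$,

$$\dot\Psi=\big(h(t)-th'(t)\big)\dot G+h'(t)\dot D\le\ell-M+O(\sqrt c)\le-\frac{M-\ell}2.$$

It follows that

$$\dot\Phi\le-\tfrac12(\beta-\alpha)(M-\ell)\Psi.\tag{18}$$

This also holds where $G=0$, since both sides vanish there.

*Part 3: conclusion.* The continuous function $\theta_\Phi$ is at least $\frac{\beta-\alpha}2d_K^2$, so it attains its minimum. Since $G\le d+2R$, the gradient of $\Phi$ is bounded locally in $x$ and uniformly in $v$. We may thus differentiate under the expectation.

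For $x\notin\operatorname{int}K$, apply (18) with $v=F_\lambda(x,\xi)$ and $q=-J\nu$, where $J$ is the Jacobian of $F_\lambda(\cdot,\xi)$ at $x$. This gives

$$\nu^\top\nabla_x\theta_\Phi(x,\lambda)\ge\tfrac12(\beta-\alpha)(M-\ell)\,\mathbb E\Psi.$$

If $x\notin K$, then $\Psi\ge d>0$, so $(x,\lambda)$ is not stationary.

(ii) If (14) has a feasible global solution, then

$$\theta_K^*\le\inf_{K\times\Lambda}\theta_\Phi=\inf_{\mathbb R^n\times\Lambda}\theta_\Phi\le C\theta^*.$$

Theorem 2 forces $C\ge1+(L^2-\mu^2)/(\alpha\beta)$ for every $\mu\in(0,L)$. Letting $\mu\downarrow0$ gives $C\ge\ell^2$. □

*Remark 4* For $n\ge2$, the infimum of the admissible constants $C$ lies between $\ell^2$ and $(1+\ell)^2$. It is therefore asymptotic to $L^2/(\alpha\beta)$ as this ratio grows, whatever the shape of $K$. Since $\Phi\ge\varphi$, every error bound in terms of the D-gap function also holds for $\Phi$.

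The last theorem shows that interior points are necessary in Theorem 5, and that its function cannot be twice differentiable at a strictly complementary solution on a facet.

**Theorem 6** *Let $0<\mu<L$, and let $\Phi$ be a merit function. Suppose that one of the following holds.*

*(i) $K$ is compact, has empty interior and is not a point, and $\Phi$ is differentiable.*

*(ii) $n\ge2$, and $K$ coincides with a half-space near a boundary point $x_0$. Moreover, $\Phi\ge c_0\varphi$ for some $c_0>0$, and $\Phi$ has a second-order Taylor expansion at $(x_0,v_0)$ for some inner normal $v_0\ne0$ at $x_0$.*

*Then some problem with two scenarios and affine, $\mu$-strongly monotone, $L$-Lipschitz mappings satisfies*

$$\inf_{\mathbb R^n\times\Lambda}\theta_\Phi<\inf_{K\times\Lambda}\theta_\Phi.$$

*Proof* In both cases $\xi=\pm1$ with equal probabilities and all $F_j$ coincide, so we omit $\lambda$.

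(i) Choose coordinates with $K\subseteq\{x_1=0\}$, and put $\bar\mu=(\mu+L)/2$. Consider

$$F_j(x,\pm1)=\bar\mu(x-z_\pm)+x_1q_\pm,\qquad z_\pm\in\mathbb R^n,\quad\|q_\pm\|\le\frac{L-\mu}2.$$

These mappings are $\mu$-strongly monotone and $L$-Lipschitz. On $K$ they do not depend on $q_\pm$. Hence $V(z)=\min_K\theta_\Phi$ is a continuous function of $z=(z_+,z_-)$ alone.

Suppose that the conclusion fails. Fix $z$ and a minimizer $\bar x$ over $K$. Then $\bar x$ is an unconstrained minimizer for all admissible $q_\pm$, so

$$\sum_\pm\Big(e_1^\top\nabla_x\Phi+(\bar\mu e_1+q_\pm)^\top\nabla_v\Phi\Big)\big(\bar x,\bar\mu(\bar x-z_\pm)\big)=0.$$

Varying $q_\pm$ shows that both gradients $\nabla_v\Phi$ vanish. Using $\bar x$ as a trial point for nearby data gives

$$V(z')\le V(z)+o(\|z'-z\|).$$

A continuous function with nonpositive upper right Dini derivative is nonincreasing. Applying this along every segment, in both directions, shows that $V$ is constant.

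For $k\in K$, however, the variational inequality of $\bar\mu(x-k)$ has the unique solution $k$. Thus $V(k,k)=0$, while $V(k,k')>0$ for distinct $k,k'\in K$. This is a contradiction.

(ii) Choose coordinates in which $x_0=0$, the half-space is $\{x_1\ge0\}$, and $v_0$ is a positive multiple of $e_1$. Since $\Phi\ge0$ and $\Phi(0,v_0)=0$,

$$\Phi(x,v_0+v)=W(x,v)+o(\|x\|^2+\|v\|^2)$$

for a positive semidefinite quadratic form $W$.

For small $t$ we have $\Phi(0,v_0+te_1)=0$. Hence $W(0,e_1)=0$, and $W$ does not depend on $v_1$. For small $t$ we also have $G(0,v_0+te_2)^2=t^2/(\alpha\beta)$. Hence $W(0,e_2)>0$.

Take $F_j(x,\xi)=v_0+A_\xi(x+\varepsilon e_1)$. As $\varepsilon\downarrow0$, locally uniformly in $z$,

$$\varepsilon^{-2}\theta_\Phi(\varepsilon z)\longrightarrow W(z,\mu z)+\sigma^2(1+z_1)^2W(0,e_2).$$

By Lemma 5 and $\Phi\ge c_0\varphi$, the left side tends to infinity with $\|z\|$, uniformly in $\varepsilon$. On $\{z_1\ge0\}$, which contains $K/\varepsilon$, the limit is at least $\sigma^2W(0,e_2)$. At $z=-te_1$ it equals

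$$t^2W(e_1,0)+\sigma^2(1-t)^2W(0,e_2),$$

which is strictly smaller for small $t>0$. The conclusion follows for small $\varepsilon$. □

Theorems 5(i) and 6(i) combine to give a characterization.

**Corollary 2** *Let $K$ be compact and not a point, and let $L>0$. The following are equivalent.*

*(i) Some differentiable merit function gives (14) a feasible global solution whenever (A1) holds and the mappings are a.s. $L$-Lipschitz.*

*(ii) $K$ has nonempty interior.*

## 6 Concluding remarks

The convergence results of [6] cannot be supplemented by a feasibility guarantee on any set in dimension $n\ge2$ other than a point or the whole space, even for affine strongly monotone data. For $\alpha\le\mu\le\beta$, restoring feasibility costs exactly the factor $1+(L^2-\mu^2)/(\alpha\beta)$ in the worst case, and one projection achieves it. For compact $K$ with interior points and a known Lipschitz bound, a third projection gives a differentiable unconstrained model with only feasible stationary points.

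Two questions are not settled here:

(i) What is the exact value of $P(K)$ when $\mu\notin[\alpha,\beta]$?

(ii) For deterministic strongly monotone problems, every stationary point of the D-gap function is a solution [14]. Can the function of Theorem 5 be chosen to keep this property?
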